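\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.25in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Convergence of Expectation Maximization
for a Mixture of Two Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klusowski, Yang, and Brinda proved that, for a symmetric mixture of two linear
regressions, the sample-splitting EM algorithm attains the parametric rate
from initial guesses in an unbounded cone around the true coefficient vector.
We give a short proof of their theorem. After conditioning on the whole
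covariate vector, one scalar inequality splits the error of the population
operator into two elementary Gaussian integrals. The resulting bound shows both
that the operator contracts and that the iterates remain in the cone. The only
results we quote are Bernstein's inequality and the standard net of the sphere.
The argument also lowers the required cosine from $0.85$ to $1/2$ and gives the
explicit contraction factor $0.9$.
\end{abstract}

\noindent\textbf{Index terms ---} EM algorithm; mixed linear regression;
basin of attraction; sample splitting.

\section{Introduction}\label{sec:intro}

A mixture of linear regressions describes responses that follow one of several
linear laws, with no record of which law produced which response. In the
symmetric two component model, we observe $n$ independent copies $(X_i,Y_i)$ of
a pair $(X,Y)$ with
\begin{equation}\label{eq:model}
Y=R\ip{\theta^*}{X}+\varepsilon .
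\end{equation}
Here $X\sim N(0,I_d)$, $\varepsilon\sim N(0,\sigma^2)$, and the uniform random
sign $R$ are independent. The goal is to recover $\theta^*$ up to sign.

Balakrishnan, Wainwright, and Yu \cite{BWY} studied the expectation
maximization (EM) algorithm for this model by treating it as a random
perturbation of a population operator, which contracts on a small ball around
$\theta^*$. Klusowski, Yang, and Brinda \cite{KYB} replaced the ball by an
unbounded cone. They expand the population operator by Stein's lemma, estimate
its components parallel and orthogonal to the input separately, and keep the
iterates in the cone by a further argument about angles. These steps rest on
six auxiliary lemmas, one of which is checked by software.

Later work has enlarged the scope of the theory. Kwon, Qian, Caramanis, Chen,
and Davis \cite{KQCCD} proved convergence from a random start at every
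signal-to-noise ratio (SNR). Their population analysis has three phases, which
follow in turn the cosine of the angle to $\theta^*$, its sine, and the
distance to $\theta^*$. The last phase begins at angle $\pi/8$ and is itself
divided into cases. Kwon, Ho, and Caramanis \cite{KHC} removed sample splitting
and obtained minimax rates up to logarithmic factors. Luo and Hashemi
\cite{LH24,LH25} expressed the population operator through Bessel functions,
described its noiseless limit exactly, and bounded the deviation from that
limit at high SNR.

Our aim is to prove the theorem of \cite{KYB} with as little machinery as
possible. We use two observations.
\begin{enumerate}[(a)]
\item Given all of $X$, the response is a one-dimensional mixture of two
Gaussians of variance $\sigma^2$. The error of EM in that scalar problem has an
exact formula, whose obvious bounds can be integrated over $X$ with absolute
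values inside the integral. No cancellation is needed.
\item The resulting estimate sends the entire unbounded region of initial
guesses into a ball that lies inside the region. Hence there is no need to
follow the angle from one iteration to the next.
\end{enumerate}

Most of the ingredients have precedents. The scalar contraction factor in (a)
is due to Daskalakis, Tzamos, and Zampetakis \cite[Theorem 1]{DTZ}, who also
note that one scalar step from an arbitrarily large start lands within $\sigma$
of the truth. We rederive both facts by a change of measure, which Wu and Zhou
\cite{WZ} used to bound the derivative of the scalar operator at its fixed
point. Both \cite{KYB} and \cite{KQCCD} exploit the link with Gaussian
mixtures, but do so after conditioning on a single Gaussian coordinate. Dhawan,
Mao, and Pananjady \cite{DMP} study EM conditionally on the covariates for a
design of pairwise differences. The wedge of covariates that receive the wrong
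label is familiar from the noiseless problem \cite{YCS,GR}, and our passage
from population to sample follows the scheme of \cite{BWY}. What we add is the
pointwise inequality \eqref{eq:pointwise} and the bound of
Lemma~\ref{lmm:main} that it yields, which together replace the whole
population analysis.

Section~\ref{sec:operator} defines the EM operators and states
Lemma~\ref{lmm:main}. Section~\ref{sec:main} states the theorem and compares it
with the original. The two are proved in Sections~\ref{sec:prooflemma}
and~\ref{sec:proofthm}, and Section~\ref{sec:discussion} comments on the
method. A routine concentration bound is proved in Appendix~\ref{app}.

\section{The Empirical and Population EM Operators}\label{sec:operator}

One step of EM on $m\ge d$ observations sends $\theta$ to
\[
M_m(\theta)=\widehat\Sigma^{-1}\,\frac1m\sum_{i=1}^m
X_iY_i\tanh\bigl(Y_i\ip{\theta}{X_i}/\sigma^2\bigr),
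\qquad \widehat\Sigma=\frac1m\sum_{i=1}^mX_iX_i^\top .
\]
(In \cite{KYB}, $\tanh$ is written $2\phi-1$.) The population operator is
\[
M(\theta)=\E\bigl[XY\tanh\bigl(Y\ip{\theta}{X}/\sigma^2\bigr)\bigr].
\]
Let $\alpha$ be the angle between $\theta$ and $\theta^*$, and put
$\eta=\|\theta^*\|/\sigma$ and $\eta'=\|\theta\|/\sigma$. The following
estimate is proved in Section~\ref{sec:prooflemma}.

\begin{lemma}\label{lmm:main}
If $\ip{\theta}{\theta^*}>0$, then
\begin{equation}\label{eq:main}
\|M(\theta)-\theta^*\|\le\frac4\pi(1-\cos\alpha)\|\theta^*\|
+\Bigl(\frac1\eta+\frac1{\eta'}\Bigr)
\min\bigl\{\|\theta-\theta^*\|,\ \|\theta^*\|+\sigma\bigr\}.
\end{equation}
\end{lemma}

The first entry of the minimum will give contraction. The second does not grow
with $\theta$, and will keep the iterates in the cone.

\section{Main Theorem}\label{sec:main}

The sample-splitting algorithm with $T$ iterations uses $T$ disjoint batches of
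$m=\lfloor n/T\rfloor$ observations. Starting from a fixed $\theta^0$, it sets
$\theta^t=M_m(\theta^{t-1})$, where $M_m$ is computed from the $t$th batch.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ for which the following holds with
$\gamma=0.9$. Suppose that
\[
\ip{\theta^0}{\theta^*}\ge\tfrac12\|\theta^0\|\|\theta^*\|,\qquad
\|\theta^0\|\ge8\sigma,\qquad \|\theta^*\|\ge40\sigma .
\]
Let $\delta\in(0,1)$ and $m\ge c\,(d+\log(T/\delta))$. Then, with probability
at least $1-\delta$, for all $1\le t\le T$,
\[
\|\theta^t-\theta^*\|\le\gamma^t\|\theta^0-\theta^*\|
+\frac{C\sqrt{\sigma^2+\|\theta^*\|^2}}{1-\gamma}
\sqrt{\frac{d+\log(T/\delta)}{m}} .
\]
\end{theorem}

Theorem 1 of \cite{KYB} assumes a cosine above $0.85$,
$\|\theta^0\|\ge20\sigma$, and $\|\theta^*\|\ge40\sigma$. It has the product
$d\log(T/\delta)$ in place of our sum, and $n/T$ in place of $m$ in the error
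bound. It follows from Theorem~\ref{thm:main}, since $m\ge n/(2T)$ and
$d+\log(T/\delta)\le3d\log(T/\delta)$ for $T/\delta\ge2$. Its additional sample
size threshold $c'(\rho,\sigma,\|\theta^*\|,\|\theta^0\|)$, where $\rho$ is the
lower bound on the cosine, is not needed.

\begin{remark}\label{rmk:size}
This comparison uses two conventions without which the original statement
cannot hold. First, its sample size condition is printed as
$n\ge\max\{cd\log(T/\delta),c'\}$, but must be read as a condition on the batch
size $n/T$, to which the proof in \cite{KYB} applies it. Otherwise it allows
$m<d$, so that $\widehat\Sigma$ is singular and the iterates are
undefined.\footnote{Adding $m\ge d$ does not suffice. Take $d=\sigma=1$, $T=n$,
$\theta^0=\theta^*=40$, and $\delta=e^{-\sqrt n}$. The printed condition holds
for large $n$, and the asserted error bound is $O(n^{1/4})$. With $y=n^{1/4}$,
the event $\{y\le Y_1\le y+1,\ 0<40X_1\le1/(y+1)\}$ has probability
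$e^{-(1/2+o(1))\sqrt n}>\delta$. On this event,
$\theta^1=Y_1\tanh(40X_1Y_1)/X_1\ge40\tanh(1)\sqrt n$.}
Second, $T/\delta$ must be bounded away from $1$, for the same reason. The
choice $T/\delta\ge2$ excludes only $T=1$ with $\delta>1/2$, and any other
fixed lower bound above $1$ changes only the constants. Theorem~\ref{thm:main}
itself has no restriction on $T/\delta$.
\end{remark}

\section{Proof of Lemma~\ref{lmm:main}}\label{sec:prooflemma}

Dividing $Y$, $\theta$, and $\theta^*$ by $\sigma$, we may assume $\sigma=1$.
For $Z\sim N(0,1)$, define the scalar EM operator
\[
g(q,p)=\E\bigl[(p+Z)\tanh(q(p+Z))\bigr],
\]
which is odd in $q$ and even in $p$. We claim that for all real $p$ and
$q\ne0$,
\begin{equation}\label{eq:pointwise}
|g(q,p)-p|\le2|p|\,\one\{pq<0\}
+\bigl(e^{-p^2/2}+e^{-q^2/2}\bigr)\min\{|q-p|,\ |p|+1\}.
\end{equation}

Suppose first that $p,q\ge0$. The law of $p+Z$ has density $e^{pz-p^2/2}$ with
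respect to that of $Z$, and $z\tanh(qz)$ is even in $z$. Hence
\[
g(q,p)=e^{-p^2/2}\,\E[Z\tanh(qZ)\cosh(pZ)],
\qquad p=e^{-p^2/2}\,\E[Z\sinh(pZ)].
\]
Subtracting, and using the addition formula for $\sinh$, we get
\begin{equation}\label{eq:identity}
|g(q,p)-p|=e^{-p^2/2}\,\E\left[\frac{Z\sinh(hZ)}{\cosh(qZ)}\right],
\qquad h=|q-p|.
\end{equation}
If $q\ge p$, then $\cosh(qZ)\ge\cosh(hZ)$, so \eqref{eq:identity} is at most
\[
e^{-p^2/2}\,\E[Z\tanh(hZ)]\le e^{-p^2/2}\min\{h,1\}.
\]
If $q\le p$, then $h\le p$ and $p^2=(q+h)^2\ge q^2+h^2$. Since
$\cosh\ge1$, \eqref{eq:identity} is at most
\[
e^{-p^2/2}\,\E[Z\sinh(hZ)]=he^{(h^2-p^2)/2}\le e^{-q^2/2}\min\{h,p\}.
\]
This proves \eqref{eq:pointwise} for $p,q\ge0$. For general signs, write
\[
g(q,p)-p=\operatorname{sgn}(q)\bigl(g(|q|,|p|)-|p|\bigr)-2p\,\one\{pq<0\}
\]
and use $\bigl||q|-|p|\bigr|\le|q-p|$. The claim follows.

Now take $p=\ip{\theta^*}{X}$ and $q=\ip{\theta}{X}$. Since
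$\E[Y\tanh(qY)\mid X]=g(q,p)$ and $\E[Xp]=\theta^*$,
\[
M(\theta)-\theta^*=\E\bigl[X\,(g(q,p)-p)\bigr].
\]
This vector lies in $L=\operatorname{span}\{\theta,\theta^*\}$, because the
component of $X$ orthogonal to $L$ is centered and independent of $(p,q)$.
Thus, for some unit vector $v\in L$,
\begin{equation}\label{eq:dual}
\|M(\theta)-\theta^*\|\le\E\bigl[|\ip vX|\,|g(q,p)-p|\bigr].
\end{equation}
It remains to integrate the two terms of \eqref{eq:pointwise}.

The event $\{pq<0\}$ is empty if $\alpha=0$. Otherwise $L$ is a plane, and the
event says that the projection of $X$ on $L$ falls in one of two opposite
wedges of angle $\alpha$. If this projection has length $r$ and makes angle
$\omega$ with the line $\{p=0\}$, then $|p|=\|\theta^*\|r\sin\omega$ and
$|\ip vX|\le r$. Its direction is uniform and independent of $r$, and
$\E r^2=2$. Therefore
\begin{equation}\label{eq:wedge}
\E\bigl[|\ip vX|\cdot2|p|\,\one\{pq<0\}\bigr]
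\le2\|\theta^*\|\,\E r^2\cdot\frac1\pi\int_0^\alpha\sin\omega\,d\omega
=\frac4\pi(1-\cos\alpha)\|\theta^*\|.
\end{equation}

For the other term, let $a\ne0$. The standard Gaussian density multiplied by
$e^{-\ip ax^2/2}$ equals $(1+\|a\|^2)^{-1/2}$ times the centered Gaussian
density with covariance $(I_d+aa^\top)^{-1}\preceq I_d$. The Cauchy--Schwarz
inequality under the latter law gives
\begin{equation}\label{eq:slab}
\E\Bigl[e^{-\ip aX^2/2}\,|\ip vX|\,\bigl(|\ip uX|+b\bigr)\Bigr]
\le\frac{\|u\|+b}{\|a\|},\qquad u\in\R^d,\ b\ge0 .
\end{equation}
Add the cases $a=\theta^*$ and $a=\theta$, taking $(u,b)$ to be either
$(\theta-\theta^*,0)$ or $(\theta^*,1)$. This bounds the contribution of the
second term of \eqref{eq:pointwise} to \eqref{eq:dual} by the second term of
\eqref{eq:main}. Together with \eqref{eq:wedge}, it proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofthm}

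Let
\[
\calA=\{\theta:\cos\alpha\ge\tfrac12,\ \|\theta\|\ge8\sigma\},\qquad
\calB=\{\theta:\|\theta-\theta^*\|\le0.8\|\theta^*\|\}.
\]
The distance from $\theta^*$ to the line spanned by $\theta$ is
$\|\theta^*\|\sin\alpha\le\|\theta-\theta^*\|$. A point of $\calB$ therefore
has an acute angle with $\sin\alpha\le0.8$, and its norm is at least
$0.2\|\theta^*\|\ge8\sigma$. So $\calB\subseteq\calA$.

For $\theta\in\calA$ we have $1/\eta+1/\eta'\le0.15$ and
$1-\cos\alpha=\tan(\alpha/2)\sin\alpha\le(\sin\alpha)/\sqrt3$. The two entries
of the minimum in Lemma~\ref{lmm:main} give, respectively,
\begin{align}
\|M(\theta)-\theta^*\|&\le\Bigl(\frac4{\pi\sqrt3}+0.15\Bigr)\|\theta-\theta^*\|
\le\gamma\|\theta-\theta^*\|,\label{eq:contract}\\
\|M(\theta)-\theta^*\|&\le\Bigl(\frac2\pi+0.15\cdot\frac{41}{40}\Bigr)\|\theta^*\|
\le0.795\|\theta^*\|.\label{eq:absorb}
\end{align}

The $t$th batch is independent of $\theta^{t-1}$. Apply Lemma~\ref{lmm:conc}
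conditionally on $\theta^{t-1}$, with failure probability $\delta/T$, and take
a union bound. For $c\ge c_0$, with probability at least $1-\delta$,
\[
\max_{1\le t\le T}\|\theta^t-M(\theta^{t-1})\|\le\epsilon
:=C\sqrt{\sigma^2+\|\theta^*\|^2}\sqrt{\frac{d+\log(T/\delta)}m}.
\]
If also $c\ge(400C)^2$, then $\epsilon\le0.005\|\theta^*\|$. On this event,
\eqref{eq:absorb} shows that $\theta^{t-1}\in\calA$ implies
$\theta^t\in\calB\subseteq\calA$. As $\theta^0\in\calA$, every iterate lies in
$\calA$, and \eqref{eq:contract} yields
\[
\|\theta^t-\theta^*\|\le\gamma\|\theta^{t-1}-\theta^*\|+\epsilon .
\]
By induction,
$\|\theta^t-\theta^*\|\le\gamma^t\|\theta^0-\theta^*\|+\epsilon/(1-\gamma)$,
as required. \qed

\section{Discussion}\label{sec:discussion}

The two terms of \eqref{eq:main} account for the two kinds of hypothesis in the
theorem. The first comes from covariates at which $\theta$ and $\theta^*$
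predict opposite signs, and is controlled by the cone condition. It is of order
$\alpha^2\|\theta^*\|$, in agreement with the superlinear convergence known for
small or zero noise \cite{GR,KHC,LH24}. The second comes from covariates at
which one of the two predictions is of the order of the noise. These fill two
slabs of Gaussian measure about $1/\eta$ and $1/\eta'$, and are controlled by
the SNR conditions.

We have not optimized the constants. Some lower bound on the cosine is
necessary for \eqref{eq:contract}, by \cite[Lemma 2]{KYB}. Our argument does
not address nearly orthogonal initial guesses, low SNR, or EM without sample
splitting, for which we refer to \cite{KQCCD,KHC}.

\appendix
\numberwithin{lemma}{section}
\section{Appendix}\label{app}

We use two textbook facts, for which see \cite[Corollary 2.8.3]{V} and
\cite[Corollary 4.2.13 and Section 4.4.1]{V}, respectively.
\begin{enumerate}[(i)]
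\item \emph{Bernstein's inequality.} There is a universal $K\ge1$ such that, if
$\xi_1,\dots,\xi_m$ are i.i.d.\ and centered with $\E e^{|\xi_1|/6}\le2$, and
$0<u\le m$, then $|m^{-1}\sum_i\xi_i|\le K\sqrt{u/m}$ with probability at least
$1-2e^{-u}$.
\item \emph{Nets.} There is a set $\calN$ of at most $9^d$ unit vectors in
$\R^d$ such that $\|b\|\le2\max_{v\in\calN}|\ip vb|$ for every vector $b$, and
$\|A\|_{\mathrm{op}}\le2\max_{v\in\calN}|v^\top Av|$ for every symmetric
matrix $A$.
\end{enumerate}
The next lemma is a version of the deviation bound in \cite{BWY}.

\begin{lemma}\label{lmm:conc}
There are universal constants $c_0,C>0$ such that, for each fixed
$\theta\in\R^d$, $\delta\in(0,1)$, and $m\ge c_0(d+\log(1/\delta))$, with
probability at least $1-\delta$,
\[
\|M_m(\theta)-M(\theta)\|\le
C\sqrt{\sigma^2+\|\theta^*\|^2}\sqrt{\frac{d+\log(1/\delta)}m}.
\]
\end{lemma}

\begin{proof}
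Put $U=Y\tanh(Y\ip\theta X/\sigma^2)-\ip{M(\theta)}X$, and let $U_i$ be its
value at the $i$th observation. Then $\E[XU]=0$ and
\[
M_m(\theta)-M(\theta)=\widehat\Sigma^{-1}\,\frac1m\sum_{i=1}^mX_iU_i .
\]
Let $s^2=\sigma^2+\|\theta^*\|^2$. We have $Y\sim N(0,s^2)$, so
$\|M(\theta)\|\le s$ by Cauchy--Schwarz. For a unit vector $v$, the centered
variable $\xi=\ip vXU/s$ therefore satisfies
\[
|\xi|\le|G_1|(|G_2|+|G_3|)\le G_1^2+\tfrac12G_2^2+\tfrac12G_3^2
\]
for some, possibly dependent, standard Gaussians $G_1,G_2,G_3$. By convexity,
$\E e^{|\xi|/6}\le\E e^{G_1^2/3}=\sqrt3$. The centered variable
$\xi'=\ip vX^2-1$ satisfies $\E e^{|\xi'|/6}\le e^{1/6}\sqrt{3/2}<2$.

Apply (i) to $\xi$ and $\xi'$ for every $v\in\calN$, with
$u=4(d+\log(1/\delta))$ and $c_0=64K^2$, so that $K\sqrt{u/m}\le1/4$. By (ii),
outside an event of probability $4\cdot9^de^{-u}\le\delta$,
\[
\Bigl\|\frac1m\sum_{i=1}^mX_iU_i\Bigr\|\le2Ks\sqrt{u/m},
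\qquad\|\widehat\Sigma-I_d\|_{\mathrm{op}}\le\frac12 .
\]
The second bound gives $\|\widehat\Sigma^{-1}\|_{\mathrm{op}}\le2$, and the
lemma follows with $C=8K$.
\end{proof}

\end{document}
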